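\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textsc{Reflect-Reflect-Relax on Bases and Independent Sets: Polynomial-Time Matroid Intersection and the Flow Limit Through Junctions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
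\maketitle

\begin{abstract}\noindent
We analyze the unmodified, deterministic Reflect--Reflect--Relax (RRR) iteration
when one constraint set consists of the bases of a matroid of rank $r$ on $n$
elements and the other of the independent sets of a second matroid. Ties in the
projections are broken in a fixed order. For every step $\eps\in(0,2)$ and every
start with coordinates greater than $-1/2$, the gap never increases and RRR finds
a \emph{largest common independent set}. The Douglas--Rachford algorithm started
in $[0,1]^n$ needs at most $n(r+3/2)$ iterations, and the order $nr$ is sharp.
If the two sets are disjoint, the projected iterates are \emph{eventually
periodic} and run through best approximation pairs.

For almost every start in $(-1/2,3/2)^n$ we also identify the \emph{flow limit}.
It is a concatenation of polyhedral gradient flows. Trajectories converge to it
at rate $O(\eps)$, uniformly for all time and through \emph{junctions of any
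codimension}, and rescaled solution times converge at the same rate. The proofs
show that RRR carries out an \emph{ascending auction}. Examples show that the
iteration can cycle if the threshold $-1/2$ is lowered, if $\eps>2$, or if both
constraints are imposed as equalities.
\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 90C27, 37N40; Secondary 05B35, 34A36, 65K10.

\noindent{\bfseries Keywords:}
Reflect-Reflect-Relax, Douglas--Rachford, matroid intersection, flow limit,
auction algorithm, multiway junction

\section{Introduction}

The Douglas--Rachford algorithm and its relaxation RRR are widely used as
heuristics for combinatorial search \cite{ERT,ElserBook,ACT}. Given two sets
$A,B\subset\R^n$ with cheap projections, one iterates
\[
x_{k+1}=x_k+\eps\,v(x_k),\qquad v(x):=P_B(2P_Ax-x)-P_Ax,
\]
until the two projections agree. The choice $\eps=1$ is Douglas--Rachford. For
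closed convex sets that intersect, every $\eps\in(0,2)$ works \cite{LM,EB}. For
discrete sets the known guarantees are much narrower. They are local \cite{BN},
or assume convergence and deduce its rate \cite{TL}, or require one set to be a
half-space or a hyperplane \cite{ABT,BDL}. The global results of \cite{LP,TP}
need a smooth term and give stationary points.

Elser observed that the rescaled solution time $k\eps$ tends to settle as
$\eps\downarrow0$, and proposed to study RRR through the flow $\dot x=v(x)$
\cite{ElserBit,ElserBook}. Krishan Lal \cite{KL} developed this proposal for
finite sets, where $v$ is constant on polyhedral cells called W-domains. The
results there are conditional in two ways. Capture by a solution cell is obtained
for trajectories that follow a suitable chain of cell boundaries. The $O(\eps)$
approximation is obtained for trajectories that avoid the junctions where three
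or more cells meet. The second restriction is serious, since Filippov solutions
need not be unique at a junction and Euler schemes can behave erratically there
\cite{DE,JKS}.

We remove both conditions for a central tractable problem of combinatorial
optimization, Edmonds' matroid intersection problem \cite{Edmonds}. It includes
bipartite matching, arborescences, rainbow spanning trees, and binary matrices
with prescribed row and column sums. Both constraint sets are finite and may be
exponentially large, and each projection is one run of the greedy algorithm.

\paragraph{Contributions and scope.}
Throughout, $A\subset\{0,1\}^n$ is the set of bases of a matroid of rank $r$, and
$B\subset\{0,1\}^n$ is the set of independent sets of another matroid. Ties are
broken in a fixed order, and $0<\eps<2$ unless stated otherwise.

\begin{enumerate}[(i)]
\item \textbf{Capture in polynomially many steps.}
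From every $x_0\in(-\frac12,\infty)^n$ the gap $\|v(x_k)\|$ is nonincreasing. It
equals $\dist(A,B)$ after at most $nr+\|x_0+\frac12\one\|_1/\eps$ steps
(Theorem~\ref{thm:capture}). A version with linear costs is given in
Theorem~\ref{thm:cost}.

\item \textbf{The flow limit through junctions.}
For almost every $x_0\in(-\frac12,\frac32)^n$ there is an explicit limit path.
The iterates stay within $O(\eps)$ of it for all time, and the rescaled solution
time converges with error $O(\eps)$. The constants depend on the instance and on
$x_0$ (Theorem~\ref{thm:flow}).

\item \textbf{No chaos in the infeasible case.}
From the starts in (i), the two projections are eventually periodic. They realize
the distance between $A$ and $B$, while the mean velocity realizes the distance
between their convex hulls (Theorem~\ref{thm:infeasible}).

\item \textbf{Sharpness.}
The term $nr$ has the right order, and the thresholds $-\frac12$ and $2$ cannot
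be moved. The encoding also matters. If ``at most one per column'' is replaced by
``exactly one per column'', Douglas--Rachford from a uniform start fails to find
a $2\times2$ permutation matrix with probability at least $\frac13$
(\S\ref{sec:examples}).
\end{enumerate}

\medskip
The key fact is that the reflection gives a bonus to the elements proposed by
$P_A$, and that this bonus is large enough to keep $P_B$ from ever selecting
anything else. RRR then coincides with a deferred acceptance procedure with price
increment $\eps$. Such procedures are due to Gale and Shapley \cite{GS} and Kelso
and Crawford \cite{KC}, and were extended to matroids by Fleiner \cite{Fleiner}.
Auction algorithms for assignment and matroid intersection appear in
\cite{Bertsekas,DGS,FZ,SI,BT}, and the recent one of Huang and Kobayashi
\cite{HK} is explicitly of deferred acceptance type. Our counting of price levels
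and the error $\eps r$ for costs follow this literature; compare
\cite[Lemma~3.3]{BT}. We do not obtain a faster algorithm for matroid
intersection. The contribution is that the generic projection iteration performs
such an auction without being designed to, together with the consequences for its
dynamics. We know of no published polynomial bound for the unmodified iteration
on this class, even for bipartite matching.

\section{Preliminaries}

\subsection{RRR and the gap}
Let $E=\{1,\dots,n\}$. We identify subsets of $E$ with their indicator vectors.
For $z\in\R^E$ we write $z(e)$ for a coordinate and $z(U):=\sum_{e\in U}z(e)$.
The RRR iteration is
\begin{equation}\label{eq:rrr}
a_k:=P_Ax_k,\qquad b_k:=P_B(2a_k-x_k),\qquad x_{k+1}:=x_k+\eps(b_k-a_k).
\end{equation}
The \emph{gap} is $g(x_k):=\|a_k-b_k\|$. If it vanishes, then $x_k$ is a fixed
point and $a_k\in A\cap B$. As in \cite{KL}, the rescaled hitting time is
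\[
t^*_\delta(\eps;x_0):=\inf\{k\eps:\ g(x_k)\le\delta\},
\]
and $x^\eps(\cdot)$ is the piecewise linear path with $x^\eps(k\eps)=x_k$.

\subsection{Matroid constraints}
Let $M_1,M_2$ be matroids on $E$, with rank functions $\rho_i$ and closure
operators $\cl_i$. Our standing assumption is the following.

\begin{itemize}
\item \textbf{(M) Matroid case.} $A$ is the set of bases of $M_1$, and $B$ is the
set of independent sets of $M_2$.
\end{itemize}

\noindent
Put $r:=\rho_1(E)$, and let $\nu\le r$ be the largest size of a set independent
in both matroids. For $a\in A$ and $b\in B$ we have
$\|a-b\|^2\ge r-|a\cap b|\ge r-\nu$. Equality holds when $b$ is a largest common
independent set and $a\supseteq b$. Thus
\begin{equation}\label{eq:dist}
\dist(A,B)^2=r-\nu .
\end{equation}
If $M_2$ also has rank $r$, then $A\cap B$ is exactly the set of common bases.
For bipartite matching, call the two vertex classes rows and columns. Then $A$
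asks for exactly one edge in each row, and $B$ for at most one edge in each
column.

We use three standard facts about the greedy algorithm \cite{Oxley}.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} A greedy scan selects an element if and only if it is not spanned
by the elements preceding it. The selected elements of an initial segment form a
basis of that segment. Deleting unselected elements does not change the output.
\item\label{G2} Scanning by decreasing weight gives a base of maximum weight, and
every such base arises from some way of breaking ties. If elements of nonpositive
weight are skipped, the output is an independent set of maximum weight.
\item\label{G3} A base has maximum weight if and only if every element outside it
is spanned by the base elements of at least the same weight.
\end{enumerate}

\subsection{Projections in terms of prices}
For $z\in\{0,1\}^E$ we have $\|z-y\|^2=\|y\|^2-2\ip{z}{y-\frac12\one}$. Hence
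both projections are given by \ref{G2}. For each of them we fix an ordering of
$E$ and use it to break all ties. Define the \emph{prices}
\[
p_k:=\tfrac12\one-x_k .
\]
Then $a_k$ is the greedy base of $M_1$ by increasing price, and $b_k$ is the
greedy independent set of $M_2$ for the weights
\begin{equation}\label{eq:weights}
w_k(e)=\begin{cases}p_k(e)+1,&e\in a_k,\\ p_k(e)-1,&e\notin a_k.\end{cases}
\end{equation}
The update reads $p_{k+1}=p_k+\eps(a_k-b_k)$. We call the elements of
$a_k\setminus b_k$ \emph{rejected} at step $k$, and we set
\[
a_k^+:=\{e\in a_k:\ p_k(e)>-1\},\qquad S_k:=a_0^+\cup\dots\cup a_k^+ .
\]

\section{Main Results}

\subsection{RRR as an ascending auction}
The condition $x_0\in(-\frac12,\infty)^n$ says that all initial prices are less
than $1$. The next lemma shows that prices then never fall.

\begin{lemma}[Auction structure]\label{lem:auction}
Assume (M), $0<\eps<2$ and $x_0\in(-\frac12,\infty)^n$. For every $k\ge0$:
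\begin{enumerate}[(i)]
\item $b_k$ is the greedy $M_2$-basis of $a_k^+$ by decreasing price. In
particular, step $k$ raises the rejected prices by $\eps$ and changes no others.
\item $b_k\subseteq a_{k+1}^+$.
\item Every $e\in S_k\setminus b_k$ lies in
$\cl_2\{f\in b_k:\ p_k(f)\ge p_{k+1}(e)-\eps\}$.
\item $b_k$ is an $M_2$-basis of $S_k$, of maximum weight for $p_k+\eps b_k$.
Moreover,
\begin{equation}\label{eq:gaprank}
g(x_k)^2=r-|b_k|=r-\rho_2(S_k).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i)--(iii) by induction on $k$. Assume them for all earlier indices.
Then no price has fallen up to time $k$, so all elements of $S_k$ have price
greater than $-1$.

\emph{Step 1 (only proposed elements are selected).}
Let $e\notin a_k^+$. We show that $e\notin b_k$. If $e\in a_k$, then
$w_k(e)\le0$. If $e\notin a_k\cup S_k$, the price of $e$ has only been raised
from values at most $-1$. Hence $p_k(e)\le\max\{p_0(e),\eps-1\}<1$ and
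$w_k(e)<0$.

It remains to treat $e\in S_k\setminus a_k$. Here $k\ge1$ and $e\in S_{k-1}$, and
$e\notin b_{k-1}$ by (ii). By (iii) and (ii) at index $k-1$,
\begin{equation}\label{eq:old}
e\in\cl_2\{f\in a_k^+:\ p_k(f)\ge p_k(e)-\eps\}.
\end{equation}
Each $f$ in this set satisfies
\[
w_k(f)\ \ge\ p_k(e)-\eps+1\ >\ p_k(e)-1\ =\ w_k(e),
\]
because $\eps<2$. So $e$ is spanned by elements that precede it, and it is not
selected. Deleting $E\setminus a_k^+$ from the scan gives (i).

\emph{Step 2 (accepted elements are proposed again).}
Let $e\in b_k\subseteq a_k^+$. Its price does not change at step $k$, and no
other price falls. The set of elements preceding $e$ in the scan for $M_1$ can
therefore only shrink. By \ref{G1}, $e\in a_{k+1}^+$.

\emph{Step 3 (the invariant).}
By (i) and \ref{G1}, for every $\theta\in\R$,
\begin{equation}\label{eq:level}
\{f\in a_k^+:\ p_k(f)\ge\theta\}\subseteq\cl_2\{f\in b_k:\ p_k(f)\ge\theta\}.
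\end{equation}
For $e\in a_k^+\setminus b_k$, apply this with $\theta=p_k(e)=p_{k+1}(e)-\eps$.
For $e\in S_k\setminus a_k$ we have $p_{k+1}(e)=p_k(e)$, and we combine
\eqref{eq:old} with \eqref{eq:level}. This proves (iii) and closes the induction.

Finally, (iv) follows from (iii), the inequality $p_{k+1}\ge p_k$, \ref{G3}, and
$b_k\subseteq a_k$.
\end{proof}

\subsection{Capture in polynomially many steps}

\begin{theorem}[Monotone gap and polynomial capture]\label{thm:capture}
Assume (M), $0<\eps<2$ and $x_0\in(-\frac12,\infty)^n$. Put
$\omega:=\|x_0+\frac12\one\|_1$. Then:
\begin{enumerate}[(i)]
\item Every $b_k$ is independent in both matroids, and $g(x_k)$ is nonincreasing.
\item For every $k\ge n\nu+\omega/\eps$ we have $|b_k|=\nu$ and
$g(x_k)=\dist(A,B)$. If $A\cap B\ne\varnothing$, then $x_k$ is a fixed point and
$a_k=b_k\in A\cap B$.
\item For every $k\ge1$,
\[
g(x_k)^2-\dist(A,B)^2\ \le\ 2\sqrt{\frac{n\nu}{k}}+\frac{n+\omega/\eps}{k}.
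\]
\end{enumerate}
In particular, for $\eps=1$ and $x_0\in[0,1]^n$, a largest common independent set
is found within $n(r+\frac32)$ iterations.
\end{theorem}

\begin{proof}
Part (i) follows from $b_k\subseteq a_k$ and \eqref{eq:gaprank}, since $S_k$
increases. Put $\Delta_k:=\nu-|b_k|$. This is a nonincreasing sequence of
nonnegative integers, and it equals $g(x_k)^2-\dist(A,B)^2$ by \eqref{eq:dist}.
We may assume $\nu\ge1$.

\emph{Step 1 (a cut at each price level).}
Fix $k$ and $\theta\ge1$. Let $L:=\{e:p_k(e)\le\theta\}$ and $U:=E\setminus L$.
By \ref{G1}, $\rho_1(L)=|a_k\cap L|$. Elements outside $S_k$ have price less than
$1$, so $U\subseteq S_k$. Lemma~\ref{lem:auction}(iii) then shows that $U$ is
spanned in $M_2$ by $\{f\in b_k:p_k(f)>\theta-\eps\}$. Every common independent
set has at most $\rho_1(L)+\rho_2(U)$ elements. Therefore
\begin{equation}\label{eq:cut}
\Delta_k\ \le\ |(a_k\setminus b_k)\cap L|
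+|\{f\in b_k:\ \theta-\eps<p_k(f)\le\theta\}| .
\end{equation}

\emph{Step 2 (counting cheap rejections).}
Fix an integer $N\ge1$. Let $\ell_k$ be the number of elements rejected at step
$k$ at a price at most $1+(N-1)\eps$. The windows in \eqref{eq:cut} for
$\theta=1,1+\eps,\dots,1+(N-1)\eps$ are disjoint. Choosing the one with the
fewest elements of $b_k$ gives
\begin{equation}\label{eq:ell}
\Delta_k\le\ell_k+\lfloor |b_k|/N\rfloor .
\end{equation}
Each rejection raises a price by $\eps$. So an element $e$ contributes at most
$N+(1-p_0(e))/\eps$ times to $\sum_k\ell_k$. Since $1-p_0(e)=x_0(e)+\frac12$,
\begin{equation}\label{eq:budget}
\sum_{k\ge0}\ell_k\le nN+\omega/\eps .
\end{equation}

\emph{Step 3 (choice of $N$).}
Take $N=\nu$. If $\Delta_k\ge1$, then $|b_k|<N$, and \eqref{eq:ell} gives
$\ell_k\ge1$. By \eqref{eq:budget} there are at most $n\nu+\omega/\eps$ such
indices. They form an initial segment, which proves (ii). For (iii), use
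\[
k\Delta_k\le\sum_{j<k}\Delta_j\le nN+\omega/\eps+k\nu/N
\]
with $N=\lceil\sqrt{k\nu/n}\,\rceil$.
\end{proof}

\begin{remark}[Dependence on the step]
The bound in (ii) decreases in $\eps$ on the whole interval $(0,2)$. Thus the
divergence of solution times near the Douglas--Rachford value, conjectured in
\cite[\S4.4]{KL} for certain hard families, does not occur for these instances
and starts.
\end{remark}

\subsection{Linear costs}
Let $c\in\R^E$. The proximal map of $\ip{c}{\cdot}$ restricted to $A$ is
$x\mapsto P_A(x-c)$. Relaxed Douglas--Rachford splitting for minimizing
$\ip cz$ over $A\cap B$ is therefore \eqref{eq:rrr} with $a_k:=P_A(x_k-c)$.

\begin{theorem}[Minimum cost solutions]\label{thm:cost}
Assume (M), $A\cap B\ne\varnothing$ and $0<\eps<2$. Put
$\Gamma:=\max_ec(e)-\min_ec(e)$. Started at $x_0=\frac12\one$, this iteration
reaches a fixed point within $n(r+1+r\Gamma/\eps)$ steps. Its output
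$a\in A\cap B$ satisfies
\[
\ip ca\le\min_{z\in A\cap B}\ip cz+\eps r .
\]
If $c$ is integral and $\eps r<1$, then $a$ is a global minimizer.
\end{theorem}

\begin{proof}
The scan for $M_1$ is now by increasing $p_k+c$. This scan enters the proof of
Lemma~\ref{lem:auction} only in Step~2, which is unchanged, so the lemma still
holds. Since $p_0=0$, we have $p_k\ge0$, and $p_k=0$ outside $S_k$.

Let $z\in A\cap B$. The set $z\cap S_k$ is independent in $M_2$, so
Lemma~\ref{lem:auction}(iv) gives $\ip{p_k}{z}\le\ip{p_k}{b_k}+\eps r$. Also
$\ip{c+p_k}{a_k}\le\ip{c+p_k}{z}$. Together these yield
\[
\ip c{a_k}+\ip{p_k}{a_k-b_k}\le\ip cz+\eps r .
\]
Hence every rejected element has price at most $r(\Gamma+\eps)$, and no element
is rejected more than $r+1+r\Gamma/\eps$ times. Every step with $a_k\ne b_k$
contains a rejection, which bounds the number of steps. When $a_k=b_k$, the
displayed inequality is the cost bound.
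\end{proof}

\section{The flow limit, junctions, and infeasible instances}

\subsection{The limit path}
The Filippov inclusion for $v$ does not determine the motion at junctions
(Example~\ref{ex:junction}). We construct the limit from
Lemma~\ref{lem:auction}(iv) instead.

Let $S\subseteq E$ satisfy $\rho_1(S)=r$. Write $A_S$ and $B_S$ for the sets of
bases of $S$ in $M_1$ and $M_2$, and define
\[
F_S(p):=\max_{b\in B_S}\ip bp-\min_{a\in A_S}\ip ap .
\]
This convex polyhedral function is the Lagrangian dual function of the problem on
$S$. Functions of this kind serve as Lyapunov functions for auctions in
\cite{Ausubel}. The set $-\partial F_S(p)$ is the convex hull of the differences
$a-b$ with $a$ minimizing and $b$ maximizing.

By \cite[Theorem~3.1]{Brezis}, the inclusion $\dot u\in-\partial F_S(u)$ has a
unique Lipschitz solution from each initial point. It depends continuously on
that point, and its right derivative is the element of least norm in
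$-\partial F_S(u)$. We call it an \emph{$S$-trajectory}. It is $1$-Lipschitz for
$\|\cdot\|_\infty$, its coordinates outside $S$ are constant, and
\begin{equation}\label{eq:total}
\dot u(S)=r-\rho_2(S)\quad\text{for almost every }t .
\end{equation}

For $f\notin S$ define the \emph{entry price}
\[
\alpha^S_f(p):=\min\Bigl\{\max_{e\in I}p(e):\ I\subseteq S,\ f\in\cl_1(I)\Bigr\}.
\]
It is $1$-Lipschitz for $\|\cdot\|_\infty$, and it can only decrease when $S$
grows. Loops of $M_1$ never belong to $a_k$, and we omit them whenever we range
over $f\notin S$.

\begin{definition}[Limit path and regular starts]\label{def:limit}
Let $x_0\in(-\frac12,\frac32)^n$ have distinct coordinates. Put $S^0:=a_0$,
$t_0:=0$ and $u(0):=p_0$. In phase $j$, let $u^j\colon[t_j,\infty)\to\R^E$ be the
$S^j$-trajectory starting at $u(t_j)$. For $f\notin S^j$ put
\[
\varphi_f(t):=\alpha_f^{S^j}(u^j(t)),\qquad
\tau_f:=\inf\{t\ge t_j:\ \varphi_f(t)\ge p_0(f)\}.
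\]
Let $t_{j+1}:=\inf_f\tau_f$, and set $u:=u^j$ between $t_j$ and $t_{j+1}$. If
$t_{j+1}<\infty$, continue with $S^{j+1}:=S^j\cup\{f:\tau_f=t_{j+1}\}$. The
\emph{limit path} is $x(t):=\frac12\one-u(t)$, and its hitting times are
\[
T^*_\delta(x_0):=\inf\{t_j:\ r-\rho_2(S^j)\le\delta^2\}.
\]
We call $x_0$ \emph{regular} if the following hold in every phase:
\begin{enumerate}[label=(R\arabic*)]
\item the finite times $\tau_f$ are distinct;
\item if $\tau_f<\infty$, then $\varphi_f$ has a positive derivative at $\tau_f$;
\item if $\tau_f=\infty$, then $\sup_t\varphi_f(t)<p_0(f)$.
\end{enumerate}
\end{definition}

There are at most $n-r+1$ phases. Each begins with $\varphi_f(t_j)<p_0(f)$ for
all $f\notin S^j$. For $j=0$ this follows from \ref{G1}, and it persists because
enlarging $S$ does not increase entry prices. In particular $t_{j+1}>t_j$.

\begin{lemma}[Regular starts have full measure]\label{lem:regular}
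Almost every $x_0\in(-\frac12,\frac32)^n$ is regular.
\end{lemma}

\begin{proof}
Consider the starts for which regularity first fails in phase $j$, and which
produce a given chain $S^0\subset\dots\subset S^j$. There are finitely many
chains, and each step of this one adds a single element. The sets in question are
Borel, because they are defined by hitting times, suprema and derivatives of
continuous paths.

Given the chain, the times $t_1,\dots,t_j$ and the $S^j$-coordinates of $u^j$
depend only on the restriction of $p_0$ to $S^j$. Fix $f\notin S^j$ and all
coordinates of $p_0$ except $p_0(f)$. Then $\varphi_f$ is a fixed Lipschitz
function, and the times $\tau_{f'}$ with $f'\ne f$ are fixed.

If (R1) or (R3) fails for $f$, then $p_0(f)$ is one of the finitely many numbers
$\varphi_f(\tau_{f'})$ and $\sup\varphi_f$. If (R2) fails for $f$, then $p_0(f)$
is a value of $\varphi_f$ at a point where the derivative vanishes or does not
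exist. For a Lipschitz function of one variable these values form a null set.
Fubini's theorem finishes the proof.
\end{proof}

\subsection{Stability within one phase}
By Lemma~\ref{lem:auction}(iv), RRR is an inexact subgradient method for $F_S$ as
long as $a_k\subseteq S_k=S$. We need an error bound of order $\eps$ that does
not grow with time. Bounds of this type for perturbed polyhedral gradient flows
appear in \cite{STG}, and for the final prices of an assignment auction in
\cite{DGS}. Here a direct proof follows from a comparison property of the greedy
algorithm.

\begin{lemma}[Comparison of optimal bases]\label{lem:compare}
Let $z$ and $z'$ be bases of a matroid on $S$, of maximum weight for $w$ and $w'$
respectively. Let $U\subseteq S$, and suppose that $(w'-w)(e)>(w'-w)(f)$ for all
$e\in U$ and $f\in S\setminus U$. Then $|z'\cap U|\ge|z\cap U|$.
\end{lemma}

\begin{proof}
By \ref{G2}, choose scan orders $\prec$ and $\prec'$, by decreasing $w$ and $w'$,
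that produce $z$ and $z'$. If $e\in U$, $f\notin U$ and $e\prec f$, then
$w(e)\ge w(f)$. Hence $w'(e)>w'(f)$ and $e\prec'f$.

Transform $\prec$ into $\prec'$ by adjacent transpositions, each reversing a pair
on which the two orders disagree. By \ref{G1}, moving $f$ ahead of its neighbor
$e$ either leaves the greedy base unchanged or replaces $e$ by $f$. The case
$e\in U$, $f\notin U$ never occurs. So the number of selected elements of $U$
never decreases.
\end{proof}

\begin{lemma}[Uniform stability]\label{lem:stable}
Under the assumptions of Lemma~\ref{lem:auction}, suppose that
$a_k\subseteq S_k=S$ for $k'\le k<k''$, where $k''\le\infty$. Let $u$ be any
$S$-trajectory, and put $p^\eps:=\frac12\one-x^\eps$. Then
\[
\|p^\eps(\eps k'+t)-u(t)\|_\infty\le\|p_{k'}-u(0)\|_1+2n\eps
\qquad\text{for }0\le t\le\eps(k''-k').
\]
\end{lemma}

\begin{proof}
Put $y(t):=p^\eps(\eps k'+t)-u(t)$. Its coordinates outside $S$ are constant, so
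we restrict it to $S$. Let $s:=|S|$. By \eqref{eq:gaprank} and \eqref{eq:total},
$\dot y(S)=0$ almost everywhere.

\emph{Step 1 (separated groups do not gain error).}
Let $t$ be a point of differentiability in the interior of step $k$, at which
$\dot u=\bar a-\bar b$. Here $\bar a$ and $\bar b$ are convex combinations of
minimizers and maximizers in the definition of $F_S(u(t))$. Suppose that
$U\subseteq S$ satisfies
\begin{equation}\label{eq:separated}
y(t)(e)-y(t)(f)>2\eps\qquad\text{for all }e\in U,\ f\in S\setminus U .
\end{equation}
Both $p_k$ and $p_k+\eps b_k$ lie within $\eps$ of $p^\eps(\eps k'+t)$ in each
coordinate. So both $p_k-u(t)$ and $p_k+\eps b_k-u(t)$ are strictly larger on $U$
than on $S\setminus U$.

Lemma~\ref{lem:auction}(iv) and Lemma~\ref{lem:compare} give
$b_k(U)\ge\bar b(U)$. Lemma~\ref{lem:compare} applied to $M_1$, the weights
$-u(t)$ and $-p_k$, and the set $S\setminus U$ gives $a_k(U)\le\bar a(U)$. Hence
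$\dot y(t)(U)\le0$.

\emph{Step 2 (a monotone quantity).}
Define the Lipschitz function
\[
\Psi(t):=\max_{U\subseteq S}\bigl\{y(t)(U)-2\eps\,|U|\,|S\setminus U|\bigr\}.
\]
Let $U$ be a maximizer with $i:=|U|\in\{1,\dots,s-1\}$. Comparing it with
$U\setminus\{e\}$ and $U\cup\{f\}$ gives
\[
y(t)(e)\ge2\eps(s-2i+1),\qquad y(t)(f)\le2\eps(s-2i-1)
\qquad(e\in U,\ f\in S\setminus U).
\]
Thus \eqref{eq:separated} holds, and $\dot y(t)(U)\le0$. For $U=\varnothing$ and
$U=S$ this derivative is zero. At almost every $t$ we have
$\dot\Psi(t)=\dot y(t)(U)$ for each maximizer $U$, so $\Psi$ is nonincreasing.
Testing with singletons gives
\[
y(t)(e)\le\Psi(0)+2\eps(s-1)\le\|y(0)\|_1+2n\eps .
\]
The same argument bounds $-y$. For a maximizer $U$ one applies Step~1 to
$S\setminus U$ and uses $\dot y(S)=0$.
\end{proof}

\subsection{Convergence of trajectories and hitting times}

\begin{theorem}[Flow limit through junctions]\label{thm:flow}
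Assume (M), and let $x_0\in(-\frac12,\frac32)^n$ be regular, as almost every such
point is. There are $C,\eps_0>0$, depending on $M_1$, $M_2$ and $x_0$, such that
for $0<\eps\le\eps_0$:
\begin{enumerate}[(i)]
\item $\sup_{t\ge0}\|x^\eps(t)-x(t)\|_\infty\le C\eps$.
\item For every $\delta\ge\dist(A,B)$,
\[
|t^*_\delta(\eps;x_0)-T^*_\delta(x_0)|\le C\eps,
\qquad T^*_\delta(x_0)\le\|x_0+\tfrac12\one\|_1 .
\]
\item In phase $j$ the limit path satisfies $\|\dot x\|_1=r-\rho_2(S^j)$ almost
everywhere. If $A\cap B\ne\varnothing$, it comes to rest exactly at time
$T^*_0(x_0)$, and RRR stops after $T^*_0(x_0)/\eps+O(1)$ iterations.
\end{enumerate}
\end{theorem}

\begin{proof}
All prices exceed $-1$, so $a_k^+=a_k\subseteq S_k$. Below, $\eps$ is small and
all constants are independent of $\eps$.

\emph{Step 1 (when an element enters).}
Suppose $S_{k-1}=S$ and $f\notin S$, so that $p_k(f)=p_0(f)$. Then
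\begin{equation}\label{eq:enter}
\alpha^S_f(p_k)<p_0(f)\ \Rightarrow\ f\notin a_k,
\qquad
\alpha^S_f(p_k)>p_0(f)\ \Rightarrow\ a_k\not\subseteq S .
\end{equation}
In the first case $f$ is spanned by strictly cheaper elements. For the second,
suppose $a_k\subseteq S$. By \ref{G1}, $f$ is spanned by elements of $a_k$ of
price at most $p_0(f)$, so $\alpha^S_f(p_k)\le p_0(f)$.

\emph{Step 2 (matching the phases).}
Let $k_0:=0$, and let $k_1<k_2<\cdots$ be the indices at which $S_k$ grows. We
prove by induction that, for every phase $j$,
\begin{equation}\label{eq:induct}
S_{k_j}=S^j,\qquad |\eps k_j-t_j|=O(\eps),\qquad
\|p_{k_j}-u(t_j)\|_\infty=O(\eps).
\end{equation}
This is clear for $j=0$. Assume it for $j$, and put $k_{j+1}:=\infty$ if $S_k$
never grows again. Lemma~\ref{lem:stable} gives a constant $C_1$ with
\begin{equation}\label{eq:phase}
\|p^\eps(\eps k_j+t)-u^j(t_j+t)\|_\infty\le C_1\eps
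\qquad\text{for }0\le t\le\eps(k_{j+1}-k_j).
\end{equation}
Write $\sigma_k:=t_j+\eps(k-k_j)$. For $k_j\le k\le k_{j+1}$ and $f\notin S^j$,
it follows that
\begin{equation}\label{eq:alpha}
|\alpha^{S^j}_f(p_k)-\varphi_f(\sigma_k)|\le C_1\eps .
\end{equation}
If $t_{j+1}=\infty$, then (R3), \eqref{eq:alpha} and \eqref{eq:enter} show that
no further element enters, so $k_{j+1}=\infty$.

Otherwise (R1) gives $S^{j+1}=S^j\cup\{f\}$ for a single $f$. By (R1), (R2) and
compactness, there are $\gamma,\eta>0$ such that
\begin{align*}
\varphi_f(t)&\le p_0(f)-\gamma(t_{j+1}-t)&&\text{on }[t_j,t_{j+1}],\\
\varphi_f(t)&\ge p_0(f)+\gamma(t-t_{j+1})&&\text{on }[t_{j+1},t_{j+1}+\eta],\\
\varphi_{f'}(t)&\le p_0(f')-\eta&&\text{on }[t_j,t_{j+1}+\eta],
\quad f'\notin S^{j+1}.
\end{align*}
We combine these with \eqref{eq:alpha} and \eqref{eq:enter}. No element enters
while $\sigma_k<t_{j+1}-C_1\eps/\gamma$. Some element has entered by the first
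index with $\sigma_k>t_{j+1}+C_1\eps/\gamma$. The only element that can enter at
$k_{j+1}$ is $f$. Hence $S_{k_{j+1}}=S^{j+1}$ and
$|\sigma_{k_{j+1}}-t_{j+1}|\le(1+C_1/\gamma)\eps$. Since $u^j$ is $1$-Lipschitz,
\eqref{eq:phase} now gives \eqref{eq:induct} for $j+1$.

\emph{Step 3 (conclusion).}
The paths $u$ and $u^j$ are $1$-Lipschitz and agree between $t_j$ and $t_{j+1}$.
So \eqref{eq:induct} and \eqref{eq:phase}, over finitely many phases, prove (i).

By \eqref{eq:gaprank}, $g(x_k)^2=r-\rho_2(S^j)$ for $k_j\le k<k_{j+1}$. For
$\delta\ge\dist(A,B)$, Theorem~\ref{thm:capture} shows that this value is
eventually at most $\delta^2$. If $j$ is the first phase in which that happens,
then $t^*_\delta=\eps k_j$ and $T^*_\delta=t_j$. This gives the error estimate in
(ii). The bound on $T^*_\delta$ follows from Theorem~\ref{thm:capture}(ii) as
$\eps\downarrow0$.

Finally, $u$ is a limit of paths with nondecreasing coordinates, so $\dot u\ge0$.
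Part (iii) follows from \eqref{eq:total} and (ii).
\end{proof}

\subsection{The infeasible case}
For disjoint closed convex sets whose distance is attained, Douglas--Rachford
iterates drift along the gap vector and their projections detect best
approximation pairs \cite{BCL}. The dynamics for infeasible nonconvex instances
is posed as an open problem in \cite{KL}. Under (M) it has the following
description.

\begin{theorem}[Periodic projections and linear drift]\label{thm:infeasible}
Assume (M), $0<\eps<2$ and $x_0\in(-\frac12,\infty)^n$. Let $q$ be the element of
least norm in $\co A-\co B$. There is an integer $N\ge1$ such that, for all large
$k$,
\[
(a_{k+N},b_{k+N})=(a_k,b_k),\qquad \|a_k-b_k\|=\dist(A,B),\qquad
x_{k+N}=x_k-N\eps q .
\]
\end{theorem}

\begin{proof}
An element of $a_k\setminus a_k^+$ is rejected, so each element lies in this set
only finitely often. Hence $a_k=a_k^+\subseteq S_k=S$ for some fixed $S$ and all
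large $k$.

Let $q'$ be the element of least norm in $\co A_S-\co B_S$. It minimizes
$\ip{\cdot}{q'}$ over this polytope, so $u(t)=tq'$ is an $S$-trajectory. By
Lemma~\ref{lem:stable}, the sequence $z_k:=p_k-k\eps q'$ is bounded. The vector
$q'$ is rational, being the projection of the origin onto the affine hull of a
face. Thus $z_k$ lies in a translate of a lattice, and it takes finitely many
values.

By Lemma~\ref{lem:auction}(i), for large $k$ the pair $(a_k,b_k)$ depends only on
the ordering of the prices, including their ties. For large $k$ this is the
lexicographic ordering of the pairs $(q'(e),z_k(e))$. So
$z_{k+1}=z_k+\eps(a_k-b_k-q')$ is a fixed function of $z_k$. It follows that
$z_k$ and $(a_k,b_k)$ are eventually periodic, and that $a_k-b_k$ has mean $q'$
over a period.

It remains to identify $q'$. Let $a\in A$ and $b\in B$. The optimality of $a_k$
and $b_k$, together with \eqref{eq:weights}, gives
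\[
\ip{a_k-b_k}{p_k}\le\ip{a-b}{p_k}+n .
\]
Divide by $k\eps$, average over a period, and let $k\to\infty$. This yields
$\|q'\|^2\le\ip{a-b}{q'}$. Since $q'\in\co A-\co B$, we conclude that $q'=q$. The
statement about $\|a_k-b_k\|$ is Theorem~\ref{thm:capture}(ii).
\end{proof}

\section{Examples and sharpness}\label{sec:examples}

All examples are bipartite matching problems. In the $2\times2$ problem, $E$ is
the set of entries of a $2\times2$ matrix and $\ee_{ij}$ are the matrix units.

\begin{example}[The order $nr$ is attained]\label{ex:lower}
Let $r\ge2$ and $s\ge1$. Take rows $0,\dots,r-1$ and columns $1,\dots,r$. Row $0$
has $s$ parallel edges to column $1$. Each row $i\ge1$ has an edge $e_i$ to
column $i$ and an edge $f_i$ to column $i+1$. Thus $n=s+2(r-1)$. Choose initial
prices in a subinterval of $(-\frac12,\frac12)$ of length less than $\eps$, with
the edges of row $0$ strictly cheapest and
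\[
p_0(e_1)<p_0(f_1)<p_0(e_2)<\dots<p_0(f_{r-1}).
\]
Then $g(x_0)=1$, so each step before capture has exactly one rejection. The final
matching consists of $f_1,\dots,f_{r-1}$ and an edge $f_0$ of row $0$. Let $R(e)$
count the rejections of $e$, and let $p=p_0+\eps R$ be the final prices.

Row $i\ge1$ chooses $f_i$, so $p(f_i)\le p(e_i)$ and hence $R(e_i)\ge R(f_i)+1$.
Lemma~\ref{lem:auction}(iii) gives $p(f_{i-1})\ge p(e_i)-\eps$, and hence
$R(f_{i-1})\ge R(e_i)$. Therefore $R(f_i)\ge r-1-i$ and $R(e_i)\ge r-i$. Every
edge $e$ of row $0$ has $p(e)\ge p(f_0)$, so $R(e)\ge R(f_0)\ge r-1$. The number
of iterations is at least
\[
s(r-1)+(r-1)^2\ \ge\ \tfrac12\,n(r-1).
\]
\end{example}

\begin{example}[Junctions are reached, and Filippov solutions are not unique]
\label{ex:junction}
Use the graph and the ordering of initial prices from Example~\ref{ex:lower},
with $r=2$, but keep $x_0\in(0,1)^n$ fixed as $\eps\downarrow0$. All prices in
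row $0$ end at or above $p_0(e_1)-\eps$, and an edge is raised only when it is
cheapest in its row. So the limit path travels for a positive time in the
subspace where all $s$ of these prices agree. For $s\ge3$ this is a multiway
junction of codimension $s-1$, and it is reached from an open set of starts.

Next consider the $2\times2$ problem near a point $\gamma\one$ with
$\gamma\in(0,1)$. The field $v$ takes the value $0$ on adjacent open cells where
the rows choose different columns. It takes each value $-\ee_{ij}$ on an adjacent
open cell where both rows choose column $j$. Hence $x(t)=(\gamma-\lambda t)\one$
is a Filippov solution \cite{Filippov} for small $t$, for every
$\lambda\in[0,\frac14]$.
\end{example}

\begin{example}[The starting region and the encoding]\label{ex:cycle}
In the $2\times2$ problem let
\[
x_0=\gamma\one+\eta(\ee_{11}-\ee_{22}),\qquad 0<\eta<\eps .
\]
Both rows choose column $1$, which accepts the entry $(2,1)$. Suppose that column
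$2$ selects its entry of larger weight, $(2,2)$. Then
$x_1=\gamma\one+(\eps-\eta)(\ee_{22}-\ee_{11})$. This has the same form with rows
and columns exchanged, and the symmetric step gives $x_2=x_0$. There are two
situations in which both steps occur.
\begin{enumerate}[(i)]
\item Under (M) with $\gamma=-\frac12$, the entry $(2,2)$ has weight $\eta>0$ and
is selected. Since $\eta$ may be arbitrarily small, Theorem~\ref{thm:capture}
fails on every larger orthant $(-\frac12-\eta',\infty)^n$.
\item If $B$ requires exactly one entry in each column, the cycle occurs for
every $\gamma$. In particular it occurs from starts in $(0,1)^4$, for every
$\eps>0$.
\end{enumerate}
In both cases the deciding inequalities are strict, so all nearby starts also
have period two. In case (ii) with $\eps=1$, the same computation applies to
every $x_0\in(0,1)^4$ whose largest and smallest entries share no row or column.
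For a uniform start this has probability $\frac13$. On $m$ disjoint copies,
Douglas--Rachford with equality constraints therefore reaches a fixed point with
probability at most $(2/3)^m$. With ``at most one per column'' it always does.
\end{example}

\begin{example}[The range of steps]
Let $\eps>2$ and $0<\eta<\min\{\eps-2,\frac14\}$. In the $2\times2$ problem under
(M), the successive prices
\[
p_0=\begin{bmatrix}0&2\eta\\ \eta&2\eta\end{bmatrix},\qquad
p_1=\begin{bmatrix}\eps&2\eta\\ \eta&2\eta\end{bmatrix},\qquad
p_2=\begin{bmatrix}0&2\eta\\ \eta+\eps&2\eta\end{bmatrix},\qquad p_3=p_1
\]
are read off from \eqref{eq:weights}. The start lies in $[0,1]^4$, and the gap
never vanishes.
\end{example}

\section{Conclusion and outlook}

For the bases of one matroid and the independent sets of another, RRR with
$0<\eps<2$ and a start in $(-\frac12,\infty)^n$ is an ascending auction. The gap
is then a Lyapunov function along the whole orbit, and it reaches its minimum
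within $nr+\|x_0+\frac12\one\|_1/\eps$ steps (Theorem~\ref{thm:capture}). From
the same starts, infeasible instances lead to periodic projections and a linear
drift (Theorem~\ref{thm:infeasible}).

For almost every start in $(-\frac12,\frac32)^n$, the same structure resolves the
motion at junctions. The velocity selected as $\eps\downarrow0$ is the element of
least norm in $-\partial F_S$, where $S$ is the set of elements proposed so far.
This confirms the flow limit picture of \cite{ElserBook,KL} for this class, from
the first iterate to the solution (Theorem~\ref{thm:flow}).

\paragraph{Outlook.}
Our proofs do not cover the product space formulation used for Sudoku and related
puzzles, where a consensus subspace couples several discrete constraints. Finding
a common base of three matroids is NP-hard, so no comparable bound should be
expected there in general. Example~\ref{ex:cycle} suggests testing whether
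replacing implied equalities by inequalities also removes cycles in such
problems. It would also be useful to know whether the constant in
Theorem~\ref{thm:flow} is polynomial in $n$ for a typical start.

\end{document}
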